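# THE PRICE OF A CORRECT LINEAR CONSTRAINT IN ADAPTIVE FILTERING: A SHARP DETERMINISTIC ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear constraint satisfied by the unknown system is expected to help an adaptive filter. This paper shows, for noise-free data, that it can slow the filter down or prevent identification, and determines the worst case up to constant factors. Suppose that the unconstrained affine projection algorithm, with a fixed step size in $(0,1]$, halves its error every $\tau$ iterations. Then its projected, embedded-constraint and constrained versions with step size $\lambda\in(0,1]$ do so every $O(\tau/\lambda+\lambda\tau^2)$ iterations, in any Hilbert space. For each large $\tau$, one periodic input in $\mathbb R^3$ attains this bound for all $\lambda$. On that input, every constrained subgradient projection algorithm that uses only the current datum, with step sizes bounded away from 2, needs at least order $\tau^{3/2}$ iterations. We also find exact conditions under which convergence is guaranteed to survive the constraint. For a three-tap filter driven by $2+\cos k^\alpha$, $0<\alpha<1$, the normalized least mean square algorithm identifies the system if and only if $\alpha\ge3/4$. The linear-phase constraint moves this threshold to $5/6$ for a fixed step size, and to $4/5$ for the best step sizes bounded away from 2.

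## 1. INTRODUCTION

Linear constraints are a standard way of giving prior knowledge to an adaptive filter. Examples are a prescribed response in one direction, a known tap, and the symmetry of a linear-phase filter [1–3]. A correct constraint removes unknowns, so one expects it to make learning easier. Statistical analyses agree with this expectation, but they assume independent input vectors [1, 4].

Yukawa and Yamada [5] dispensed with statistical assumptions. Building on *the adaptive projected subgradient method (APSM)* [6], they analyzed three linearly constrained versions of the affine projection algorithm (APA) in one framework. They proved monotone approximation and, under a relative interior condition, strong convergence. That condition fails when the data determine the system uniquely and the constraint leaves at least two degrees of freedom, and the analysis gives no rate. It therefore does not tell whether the constrained filter does as well as the unconstrained one on the same input.

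In this paper, we show that it need not, even without noise, and we measure the loss. In the worst case the constraint *squares* the convergence time. Retuning the step size lowers the exponent to $3/2$, and no choice of cost function or step size in the framework of [5] does better when only the current datum is used (Theorem 1). Convergence itself can be lost, with sharp thresholds (Theorem 2). We also characterize the data that arise by constraining a convergent normalized least mean square (NLMS) filter with unit step size (Theorem 3). The loss already occurs for a three-tap linear-phase filter (Theorem 4). To our knowledge, these comparisons are new.

Several ingredients are known. A filter can follow a slowly turning input while learning almost nothing. This limits convergence rates under persistent excitation [7, 8], and a similar device underlies the divergent products of projections in [9]. In our examples the unconstrained filter escapes by a geometric phase [10], which rotates the error into a damped direction, as in hypocoercivity [11]. The square law is analogous to the bound on the speed-up of lifted Markov chains [12]. Lemma 1 uses the energy identity behind the $H^\infty$ theory of NLMS [13].

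## 2. PRELIMINARIES

We fix the notation and write the algorithms of [5] in terms of their errors.

### 2.1 Notation and Data Model

Let $\mathcal H\ne\{0\}$ be a real Hilbert space and $P_C$ the metric projection onto $C$. Intervals of time consist of integers. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. A number $\varepsilon\in(0,1]$ is fixed throughout.

The constraint set $V$ and the data sets $V_k$, $k\in\mathbb N$, are closed linear varieties that all contain the unknown system $u^*$. Put $M:=V-u^*$, and let $Q_k$ be the orthogonal projector onto $(V_k-u^*)^\perp$. The error of an estimate $u_k$ is $e_k:=u_k-u^*$. The unconstrained APA with step size $\mu\in(0,1]$ is

$$e_{k+1}=(I-\mu Q_k)e_k. \tag{1}$$

We write $\Phi_{n,m}:=(I-\mu Q_{n-1})\cdots(I-\mu Q_m)$. If each $V_k$ is a hyperplane with unit normal $a_k$ (the normalized input vector), then (1) is NLMS.

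### 2.2 Linearly Constrained Algorithms

The projected APA (PAPA), the embedded-constraint APA (EAPA) and the constrained APA (CAPA) keep $e_k$ in $M$. They are, respectively,

$$e_{k+1}=e_k-\lambda_kP_MQ_ke_k, \tag{2}$$

$$e_{k+1}=e_k-\lambda_k\frac{\|Q_ke_k\|^2}{\|P_MQ_ke_k\|^2}P_MQ_ke_k, \tag{3}$$

$$e_{k+1}=e_k-\lambda_k(e_k-P_{M\cap\ker Q_k}e_k). \tag{4}$$

Since $\langle e_k,P_MQ_ke_k\rangle=\|Q_ke_k\|^2$, the denominator in (3) vanishes only if $Q_ke_k=0$, and we read $0/0$ as $0$. For $\lambda_k\in(0,1]$, each algorithm admits numbers $s_k$ with

$$\|Q_ke_k\|\le s_k,\qquad \|e_{k+1}-e_k\|\le\lambda_ks_k,\qquad \|e_k\|^2-\|e_{k+1}\|^2\ge\lambda_ks_k^2. \tag{5}$$

To see this, take $s_k$ equal to $\|Q_ke_k\|$, $\|Q_ke_k\|^2/\|P_MQ_ke_k\|$ and $d(e_k,M\cap\ker Q_k)$, respectively, and expand the square.

**Definition 1** *The halving time of an algorithm is the least $T$ such that $\|e_{m+T}\|\le\|e_m\|/2$ for every starting time $m$ and every initial error $e_m$. The algorithm identifies the system if $e_k\to0$ for every starting time and initial error. Initial errors range over $\mathcal H$ for (1) and over $M$ for (2)–(4).*

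Our lower bounds cover a wider class.

**Definition 2 (Admissible trajectories)** *For hyperplane data with $P_Ma_k\ne0$, put $b_k:=P_Ma_k/\|P_Ma_k\|$. A sequence in $M$ is admissible if*

$$e_{k+1}=e_k-\nu_k\langle b_k,e_k\rangle b_k\quad\text{for some }\nu_k\in[0,2-\varepsilon]. \tag{6}$$

The numbers $\nu_k$ may depend on anything, including future data and $u^*$. PAPA has $\nu_k=\lambda_k\|P_Ma_k\|^2$, while EAPA and CAPA have $\nu_k=\lambda_k$.

The general recursion of [5] is $u_{k+1}=u_k-\lambda_k\psi_k(u_k)\psi_k'/\|\psi_k'\|^2$, where $\psi_k\ge0$ is convex and $\psi_k'\in\partial\psi_k(u_k)\cap M$. It is admissible whenever $\psi_k$ vanishes on $V_k\cap V$ and $\lambda_k\in[0,2-\varepsilon]$. Indeed, $\psi_k(u_k)+\langle\psi_k',z-u_k\rangle\le0$ for all $z\in V_k\cap V$. This forces $\psi_k'=tb_k$ for some $t$, with $0\le\psi_k(u_k)\le t\langle b_k,e_k\rangle$. Hence (6) holds with $\nu_k\le\lambda_k$.

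## 3. A DETERMINISTIC COMPARISON

We address the following problem.

**Problem 1** *Given the speed of the unconstrained algorithm (1), determine the best guarantee for the constrained algorithms on the same data.*

### 3.1 Three Lemmas

The first lemma shows that (1) stays close to any slowly varying sequence that nearly fits the data.

**Lemma 1** *For any $f_m,\dots,f_n\in\mathcal H$,*

$$\|f_n-\Phi_{n,m}f_m\|\le\sum_{k=m}^{n-1}\|f_{k+1}-f_k\|+\Big(\mu\sum_{k=m}^{n-1}\|Q_kf_k\|^2\Big)^{1/2}.$$

*Proof:* We have $f_n-\Phi_{n,m}f_m=\sum_k\Phi_{n,k+1}(f_{k+1}-f_k+\mu Q_kf_k)$. For a unit vector $y$, put $y_k:=\Phi_{n,k}^*y$. Then

$$\|y_{k+1}\|^2-\|y_k\|^2=\mu(2-\mu)\|Q_ky_{k+1}\|^2,$$

so $\mu\sum_k\|Q_ky_{k+1}\|^2\le1$. Take the inner product of the first identity with $y$ and apply the Cauchy–Schwarz inequality. □

The second lemma gives three obstacles to learning in a plane.

**Lemma 2** *Let $M=\mathbb R^2$, $b_k=(\cos\beta_k,\sin\beta_k)$ and $m<n\le\infty$. Let $(e_k)$ be admissible, and put $\gamma_k:=1-|1-\nu_k|$. Each of the following implies $\|e_k\|\ge2/3$ for all integers $k$ with $m\le k\le n$.*

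*(a) $e_m=(0,1)$, and $[m,n)$ is partitioned into intervals $J$ with $\sum_JA_J^2\le\varepsilon^2/100$, where $A_J$ bounds both $|\beta_k|$ and the total variation of $(\beta_k)$ on $J$.*

*(b) $e_m$ is a unit vector orthogonal to $b_m$, all $\gamma_k$ are positive, and $\sum_{m\le k<n}(\beta_{k+1}-\beta_k)^2/\gamma_k\le1/4$.*

*(c) $e_m=(0,1)$ and $\sum_{m\le k<n}\nu_k\beta_k^2\le\varepsilon/9$.*

*Proof:* Write $e_k=(p_k,w_k)$ and $\rho_k:=\langle b_k,e_k\rangle$. We have $\|e_k\|\le1$, $\gamma_k\ge\varepsilon\nu_k/2$, and

$$|\langle b_k,e_{k+1}\rangle|=(1-\gamma_k)|\rho_k|,\qquad \varepsilon\nu_k\rho_k^2\le\|e_k\|^2-\|e_{k+1}\|^2\le2\gamma_k\rho_k^2. \tag{7}$$

*Proof of* (a): For $J=[s,t)$, put $D:=|w_t-w_s|$ and $\ell_J:=\|e_s\|^2-\|e_t\|^2$. Summing the equality in (7) gives

$$\sum_{k\in J}\gamma_k|\rho_k|\le|\rho_s|-|\langle b_{t-1},e_t\rangle|+A_J\le|p_s|-|p_t|+3A_J.$$

Since $p_s^2-p_t^2\le\ell_J+2D$, we have $|p_s|-|p_t|\le\sqrt{\ell_J+2D}$. Therefore

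$$D\le A_J\sum_{k\in J}\nu_k|\rho_k|\le\frac{2A_J}{\varepsilon}\Big(\sqrt{\ell_J+2D}+3A_J\Big)\le\frac{\ell_J+2D}{16}+\frac{22A_J^2}{\varepsilon^2}.$$

Thus $D\le\ell_J/14+26A_J^2/\varepsilon^2$. The same bound holds for an initial part of $J$. As $\sum_J\ell_J\le1$, we get $w_k\ge1-1/14-0.26>2/3$.

*Proof of* (b): By (7), $|\rho_{k+1}|\le(1-\gamma_k)|\rho_k|+|\beta_{k+1}-\beta_k|$. Convexity of the square gives

$$\rho_{k+1}^2\le(1-\gamma_k)\rho_k^2+(\beta_{k+1}-\beta_k)^2/\gamma_k.$$

Summing, with $\rho_m=0$, yields $\sum\gamma_k\rho_k^2\le1/4$. Hence $\|e_k\|^2\ge1/2$ by (7).

*Proof of* (c): By (7), $\sum\nu_k\rho_k^2\le1/\varepsilon$. The total change of $w_k$ is therefore at most $\sum\nu_k|\rho_k\beta_k|\le1/3$. □

The third lemma is the key to the lower bounds. Consider inputs in $\mathbb R^2\times\mathbb R$ of the form

$$a_k=(\cos\theta_k\,g_k,\ \sin\theta_k),\qquad g_k=(\cos\varphi_k,\sin\varphi_k),\qquad d_k:=\varphi_{k+1}-\varphi_k. \tag{8}$$

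Suppose that $(\varphi_k,\theta_k)$ runs around a thin loop of width $B$ and height $A$. The third coordinate is then barely excited. However, each turn moves a part of its error, proportional to the enclosed area, into the first two coordinates, where it is removed.

**Lemma 3** *For each $K\ge1$ there are $C,c>0$ with the following property. Let $\mu,B\in(0,1]$, $L\ge C/\mu$ and $A:=B/(\mu L)$. Suppose that $[m,n)$ is partitioned into $N$ intervals, called blocks, with $1/K\le NAB\le K$, and that every block $J$ satisfies:*

(B1) *$|J|\le KL$, and $|\theta_k|\le KA$ and $|d_k|\le KB/L$ for $k\in J$;*

(B2) *$\sum_{k\in J}\langle g_k,h\rangle^2\ge LB^2\|h\|^2/K$ for all $h\in\mathbb R^2$;*

(B3) *$S_J:=\sum_{k\in J}\theta_kd_k\ge AB/K$.*

*Then $\|\Phi_{n,m}\|\le1-c$.*

*Proof:* Implied constants depend only on $K$. Put $\eta:=A/B=1/(\mu L)\le1/C$, and take $C\ge3K$. Then $|\theta_k|,|d_k|\le K\eta\le1/3$ and $N\ge3$.

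Let $e_k=(h_k,w_k)$ follow (1) with $\|e_m\|=1$. Put $\rho_k:=\langle a_k,e_k\rangle$ and $\ell:=1-\|e_n\|^2\ge\mu\sum\rho_k^2$. Define

$$r_J:=\Big(\frac1L\sum_{k\in J}\rho_k^2\Big)^{1/2},\qquad \delta_J:=\frac{r_J}{A}+\eta,\qquad \bar\delta:=\frac1N\sum_J\delta_J.$$

The average of $(r_J/A)^2$ is at most $\ell/(\mu LNA^2)=\ell/(NAB)\le K\ell$. Hence

$$\bar\delta\lesssim\sqrt\ell+\eta. \tag{9}$$

We show that $\|e_j\|\lesssim\bar\delta$ at some time $j\le n$.

*The first two coordinates.* We have $\sum_J|\rho_k|\lesssim Lr_J\le LA\delta_J$ and $e_{k+1}-e_k=-\mu\rho_ka_k$. So during the steps of $J$, the vector $h_k$ moves by $O(B\delta_J)$ and $w_k$ moves by $O(AB\delta_J)$. Summing over the blocks gives

$$|w_k-w_m|\lesssim\bar\delta,\qquad m\le k\le n. \tag{10}$$

Next, $\langle g_k,h_k\rangle=\rho_k/\cos\theta_k-w_k\tan\theta_k$. Let $j$ be a time in $J$ or the time just after $J$. Then $|\langle g_k,h_j\rangle|\lesssim|\rho_k|+A+B\delta_J$ for $k\in J$. By (B2), $B\|h_j\|\lesssim r_J+A+B\delta_J\le3B\delta_J$, that is,

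$$\|h_j\|\lesssim\delta_J. \tag{11}$$

*The third coordinate.* Put $q_k:=\langle(-\sin\varphi_k,\cos\varphi_k),h_k\rangle$. Since $h_{k+1}-h_k$ is parallel to $g_k$,

$$q_{k+1}=q_k\cos d_k-\langle g_k,h_{k+1}\rangle\sin d_k.$$

Here $\langle g_k,h_{k+1}\rangle=-w_k\tan\theta_k+O(|\rho_k|)$ and $\tan\theta_k\sin d_k=\theta_kd_k(1+O(\eta))$. Using (10), (11) and $\eta\le\bar\delta$, we obtain for $k\in J$

$$q_{k+1}-q_k=w_m\theta_kd_k+O\Big(\frac{AB\bar\delta}{L}+\frac{B|\rho_k|}{L}+\frac{B^2\delta_J}{L^2}\Big).$$

As $B/L\le A$, the increment of $q_k$ over $J$ is

$$w_mS_J+O\big(AB(\delta_J+\bar\delta)\big). \tag{12}$$

Choose $J'$ among the first $\lceil N/3\rceil$ blocks and $J''$ among the last $\lceil N/3\rceil$ blocks, with $\delta_{J'},\delta_{J''}\le3\bar\delta$. Sum (12) from $J'$ to $J''$ inclusive. There are at least $N/3$ terms, so $\sum S_J\ge1/(3K^2)$. The error terms add up to $O(\bar\delta)$, and $q_k=O(\bar\delta)$ at both ends by (11). Hence $|w_m|\lesssim\bar\delta$.

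For $j\in J'$, (9)–(11) now give

$$\sqrt{1-\ell}\le\|e_j\|\lesssim\sqrt\ell+1/C.$$

For $C$ large, this bounds $\ell$ below by a positive constant. □

### 3.2 The Worst-Case Halving Time

**Theorem 1** *Let $\mu\in(0,1]$ and let $\tau$ be a positive integer.*

*(a)* **Upper bound:** *If (1) has halving time at most $\tau$, then each of PAPA, EAPA and CAPA with constant step size $\lambda\in(0,1]$ has halving time at most*

$$35\Big(\frac{\mu\tau}{\lambda}+\lambda\tau^2\Big).$$

*For $\lambda=\sqrt{\mu/\tau}$, this equals $70\sqrt\mu\,\tau^{3/2}$.*

*Conversely, there are $C,c>0$, depending only on $\varepsilon$, with the following property. If $\mu\tau\ge C$, there are a periodic input in $\mathbb R^3$ and one linear constraint for which NLMS has halving time at most $\tau$ and both (b) and (c) hold.*

*(b)* **Sharpness for every step size:** *For every $\lambda\in(0,1]$, each of the three algorithms has halving time at least $c(\mu\tau/\lambda+\lambda\tau^2)$.*

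*(c)* **Optimality of the exponent 3/2:** *There is a unit vector $e_0\in M$ from which every admissible trajectory satisfies $\|e_k\|\ge2/3$ for all $k\le c\sqrt\mu\,\tau^{3/2}$.*

*Proof of* (a): We use only (5). Consider an interval $[m,m+\tau)$ with $\|\Phi_{m+\tau,m}\|\le1/2$. Since $\|I-\Phi_{m+\tau,m}\|\le\mu\tau$, we have $\mu\tau\ge1/2$. Hence $R:=\mu/\lambda+\lambda\tau\ge2\sqrt{\mu\tau}\ge1$.

Normalize $\|e_m\|=1$, and put $\ell:=1-\|e_{m+\tau}\|^2\ge\lambda\sum s_k^2$. Lemma 1 with $f_k=e_k$ gives

$$1-\sqrt\ell\le\|e_{m+\tau}\|\le\tfrac12+\sqrt{\lambda\tau\ell}+\sqrt{\mu\ell/\lambda}.$$

Thus $1/4\le3(1+R)\ell\le6R\ell$, which means

$$\|e_{m+\tau}\|^2\le\Big(1-\frac1{24(\mu/\lambda+\lambda\tau)}\Big)\|e_m\|^2. \tag{13}$$

After $\lceil34R\rceil\le35R$ such intervals, the norm is halved.

*Proof of* (b) *and* (c): For an integer $L$ with $\mu L$ large, put $A:=1/(\mu L)$ and use (8) with

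$$\varphi_k=\tfrac12\sin\frac{2\pi k}{L},\qquad\theta_k=A\Big(\cos\frac{2\pi k}{L}-1\Big). \tag{14}$$

Take the periods as blocks and $B=1$. Then (B1) is clear. Condition (B2) holds because $L^{-1}\sum_Jg_kg_k^{\mathsf T}$ is a Riemann sum for a fixed positive definite matrix. For (B3), we compute $S_J=\frac14AL\sin(2\pi/L)\ge A$.

By Lemma 3, any $\lceil\mu L\rceil$ consecutive periods contract the error by a fixed factor. So there is an absolute constant $C_1$ such that the complete periods in any interval of length at least $C_1\mu L^2$ halve the error. Choose $L:=\lfloor\sqrt{\tau/(C_1\mu)}\rfloor$. Then $\mu L$ is large when $\mu\tau$ is large, the halving time is at most $\tau$, and $\tau\asymp\mu L^2$.

Let the constraint prescribe the second coordinate, so that $M$ is the plane of the first and third coordinates. Then $\|P_Ma_k\|^2\ge\cos^2(1/2)>3/4$. The angle of $b_k$ is $\beta_k=\arctan(\tan\theta_k/\cos\varphi_k)$, and hence

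$$\beta_0=0,\qquad|\beta_k|\lesssim A,\qquad|\beta_{k+1}-\beta_k|\lesssim A/L. \tag{15}$$

Start from $e_0=(0,0,1)$. For the three algorithms, $\gamma_k=\nu_k\in[3\lambda/4,\lambda]$. Lemma 2(b) keeps $\|e_k\|\ge2/3$ for a time of order $\lambda L^2/A^2\asymp\lambda\tau^2$. Lemma 2(c) does so for a time of order $1/(\lambda A^2)\asymp\mu\tau/\lambda$. This proves (b).

For an arbitrary admissible trajectory, Lemma 2(a) applies to a number of periods of order $A^{-2}$. Their total length has order $L/A^2\asymp\sqrt\mu\,\tau^{3/2}$, which proves (c). □

**Remark 1** *The independence assumption hides this effect. Let the $Q_k$ be independent and identically distributed on $\mathbb R^d$, and let $\sigma$ be the least eigenvalue of $\mathbb EQ_k$. By (5), the constrained algorithms satisfy $\mathbb E\|e_n\|^2\le(1-\lambda\sigma)^n\|e_0\|^2$, whereas $\|\mathbb E\Phi_{n,0}\|=(1-\mu\sigma)^n$. For $\lambda=\mu$, the constraint therefore costs at most a constant factor in the mean-square halving time.*

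### 3.3 Loss of Convergence

We now let the unconstrained algorithm slow down with time. Fix $\mu,\lambda\in(0,1]$; from here on, constants may depend on them. Partition $\mathbb N$ into intervals $I_j=[m_j,m_{j+1})$ of lengths $\tau_j$. Let $\mathcal D$ be the class of all data and constraints, in any Hilbert space, such that $\|\Phi_{m_{j+1},m_j}\|\le1/2$ for all large $j$. The unconstrained algorithm identifies the system for every member of $\mathcal D$.

**Theorem 2**

*(a)* **Fixed step size:** *Each of PAPA, EAPA and CAPA with step size $\lambda$ identifies the system for every member of $\mathcal D$ if and only if $\sum_j\tau_j^{-1}=\infty$.*

*(b)* **Best step sizes:** *If $\sum_j\tau_j^{-1/2}=\infty$, the three algorithms with $\lambda_k=\tau_j^{-1/2}$ on $I_j$ identify the system for every member of $\mathcal D$. Otherwise, there are a member of $\mathcal D$ in $\mathbb R^3$, a starting time and a unit initial error from which every admissible trajectory satisfies $\inf_k\|e_k\|\ge2/3$.*

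*Proof:* The positive statements follow by multiplying (13) over the intervals $I_j$.

If either series converges, then $\tau_j\to\infty$. For large $j$, fill $I_j$ with as many complete periods as possible of the input (14) designed for $\tau=\tau_j$. Put $\varphi_k=\theta_k=0$ at all remaining times. With the constraint used above, this is a member of $\mathcal D$, with parameters $L_j\asymp\tau_j^{1/2}$ and $A_j\asymp\tau_j^{-1/2}$. Each period starts at $\beta=0$, so (15) also holds at the junctions.

The interval $I_j$ contributes $O(\tau_jA_j^2/L_j^2)=O(\tau_j^{-1})$ to the sum in Lemma 2(b). It contributes $O(\tau_jA_j^2/L_j)=O(\tau_j^{-1/2})$ to the sum in Lemma 2(a). Apply the lemma from a sufficiently late starting time. □

### 3.4 Which Constrained Problems Can Arise

The next theorem describes exactly what convergence of the unconstrained filter implies about the data seen inside $V$.

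**Theorem 3** *Let $(b_k)$ be unit vectors in a separable real Hilbert space $M$. The following are equivalent.*

*(a) There are a Hilbert space $\mathcal H\supset M$ and unit vectors $a_k\in\mathcal H$, with $P_Ma_k$ a positive multiple of $b_k$, for which NLMS with $\mu=1$ identifies the system.*

*(b) Statement (a) holds with $\mathcal H=M\oplus\mathbb R$, that is, with a single constraint.*

*(c) Every sequence $(f_k)\subset M$ with $\sum_k\|f_{k+1}-f_k\|<\infty$ and $\sum_k\langle b_k,f_k\rangle^2<\infty$ tends to $0$.*

*Proof:* Clearly (b) implies (a). Assume (a), and let $(f_k)$ satisfy the two summability conditions in (c). Since $|\langle a_k,f_k\rangle|\le|\langle b_k,f_k\rangle|$, letting $n\to\infty$ and then $m\to\infty$ in Lemma 1 gives $f_n\to0$. It remains to derive (b) from (c).

*Step 1.* Let $\xi\in M$, $m\in\mathbb N$ and $\delta>0$. We claim that there are $n>m$ and numbers $c_k$ such that the path $\xi_m:=\xi$, $\xi_{k+1}:=\xi_k+c_kb_k$ satisfies

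$$\sum_{k=m}^{n-1}c_k^2\le\delta^2,\qquad\max_{m\le k<n}\|\xi_k\|\le\|\xi\|+\delta,\qquad\|\xi_n\|\le\delta. \tag{16}$$

Suppose not; in particular $\xi\ne0$. For each $n$, the paths obeying the first inequality form a compact convex set. It is disjoint from the product of balls defined by the other two inequalities. Separate the two sets strictly by a functional $\sum_{k=m}^n\langle z_k,\xi_k\rangle$, and put $f_k:=\sum_{j=k}^nz_j$. On a path, this functional equals $\langle f_m,\xi\rangle+\sum c_k\langle b_k,f_{k+1}\rangle$. Hence

$$\langle f_m,\xi\rangle>\delta\Big(\sum_{k=m}^{n-1}\langle b_k,f_{k+1}\rangle^2\Big)^{1/2}+(\|\xi\|+\delta)\sum_{k=m}^{n-1}\|f_{k+1}-f_k\|+\delta\|f_n\|.$$

Normalize $\langle f_m,\xi\rangle=1$. Then $\|f_k\|\le2/\delta$, so we may take weak limits along a diagonal subsequence as $n\to\infty$. The limit sequence satisfies

$$\langle f_m,\xi\rangle=1,\qquad\sum_{k\ge m}\langle b_k,f_{k+1}\rangle^2\le\delta^{-2},\qquad\sum_{k\ge m}\|f_{k+1}-f_k\|\le\frac1{\|\xi\|+\delta}.$$

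As $\|f_m\|\ge1/\|\xi\|$, it stays away from $0$. The sequence $(f_{k+1})$, extended arbitrarily to $k<m$, contradicts (c).

*Step 2.* Let $a_k$ be the normalization of $(b_k,\zeta_k)$. We show that any error $(\xi,y)$ at time $m$ can be made arbitrarily small by choosing finitely many $\zeta_k$. By scaling, assume that its norm is at most 1. If $y=0$ and $\xi\ne0$, then (c) gives $k\ge m$ with $\langle b_k,\xi\rangle\ne0$. Taking $\zeta=1$ up to and including the first such $k$ makes the last coordinate nonzero. By symmetry, we may thus assume $y>0$.

Take a path as in (16), with $\delta\le1$ small in terms of $y$. Put $t_k:=\langle b_k,\xi_{k+1}\rangle$, $y_m:=y$, and

$$y_{k+1}:=\tfrac12\Big(y_k+\sqrt{y_k^2-4c_kt_k}\Big),\qquad\zeta_k:=-t_k/y_{k+1}.$$

Whenever these are defined, $(\xi_{k+1},y_{k+1})=(\xi_k,y_k)+c_k(b_k,\zeta_k)$, and this vector is orthogonal to $(b_k,\zeta_k)$. It is therefore the NLMS update of $(\xi_k,y_k)$.

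We check by induction that $y_k\ge y/2$. Since $|c_kt_k|\le2\delta$, the square root is real for small $\delta$. Then $y_{k+1}\ge y/4$ and $|\zeta_k|\le8/y$. The Pythagorean theorem gives

$$y_{k+1}^2=y^2+\|\xi\|^2-\|\xi_{k+1}\|^2-\sum_{j=m}^kc_j^2(1+\zeta_j^2)\ge y^2-3\delta-\delta^2\Big(1+\frac{64}{y^2}\Big)\ge\frac{y^2}4,$$

which closes the induction. At time $n$ we have $\|\xi_n\|\le\delta$. One more step with $\zeta_n$ large reduces the whole error to norm at most $2\delta$.

*Step 3.* List all pairs consisting of a starting time and an initial error from a countable dense set, each pair infinitely often. At stage $i$, extend the input past the $i$th starting time, and then use Step 2 to bring the $i$th trajectory below $1/i$. Since NLMS steps are linear contractions, every trajectory tends to $0$. □

**Remark 2** *If (c) holds with $\sum\|f_{k+1}-f_k\|^2$ in place of $\sum\|f_{k+1}-f_k\|$, then CAPA with a fixed step size identifies the system, because its error sequence makes both sums finite. Convergence can thus be lost only in the gap between $\ell^1$ and $\ell^2$ variation. For example, $\beta_k=\log(k+1)$ satisfies (c) in the plane, while CAPA fails by Lemma 2(b).*

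## 4. TRANSVERSAL FILTERS AND HIGHER PROJECTION ORDERS

The input (14) has no shift structure. In Sections 4.1 and 4.2, $a_k$ is instead the normalization of the delay-line vector $\mathbf x_k=(x_{k+1},x_k,x_{k-1})$ of a scalar signal. Section 4.3 treats data reuse. The step sizes $\mu,\lambda\in(0,1]$ remain fixed.

### 4.1 The Linear-Phase Constraint

**Theorem 4** *Let $x_k=2+\cos|k|^\alpha$ with $0<\alpha<1$, and let $V$ consist of the three-tap filters whose first and last taps are equal.*

*(a) Unconstrained NLMS identifies the system if and only if $\alpha\ge3/4$.*

*(b) Some sequence $(\nu_k)\subset[0,2-\varepsilon]$ makes (6) identify the system if and only if $\alpha\ge4/5$. For $\alpha<4/5$, there are a starting time and an initial error from which no admissible trajectory tends to $0$.*

*(c) Each of (2)–(4) with step size $\lambda$ identifies the system if and only if $\alpha\ge5/6$.*

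*Proof:* Constants may also depend on $\alpha$. Use the orthonormal basis

$$(1,1,1)/\sqrt3,\qquad(1,0,-1)/\sqrt2,\qquad(1,-2,1)/\sqrt6.$$

Then $M$ is the plane of the first and third coordinates. If $\mathbf x_k$ has coordinates $(X_1,X_2,X_3)$, then $\tan\varphi_k=X_2/X_1$, $\tan\beta_k=X_3/X_1$ and $\tan\theta_k=\tan\beta_k\cos\varphi_k$.

Put $t_k:=k^\alpha$ and $\omega_k:=\alpha k^{\alpha-1}$. Since $\omega_k\to0$ and $k\omega_k\to\infty$, the $j$th difference of $x_k$ is $\omega_k^j(\cos^{(j)}t_k+o(1))$ for $j=1,2,3$. It follows that

$$\varphi_k=\omega_k(F(t_k)+o(1)),\qquad d_k=\omega_k^2(F'(t_k)+o(1)),$$

$$\theta_k,\ \beta_k=\omega_k^2(G(t_k)+o(1)),\qquad\beta_{k+1}-\beta_k=O(\omega_k^3),$$

where

$$F(t):=-\sqrt{\frac23}\,\frac{\sin t}{2+\cos t},\qquad G(t):=-\frac1{\sqrt{18}}\,\frac{\cos t}{2+\cos t}.$$

Both functions are nonconstant. Moreover, $\int_0^{2\pi}GF'\,dt=\frac12\int_0^{2\pi}(GF'-FG')\,dt>0$, because $GF'-FG'$ is a positive multiple of $(2+\cos t)^{-2}$.

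Take the blocks $J_i:=\{k:2\pi i\le t_k<2\pi(i+1)\}$, and write $\omega_J$ for the value of $\omega_k$ at the start of $J$. For late blocks, $|J|\asymp1/\omega_J$, and Riemann sums give

$$\sum_J\langle g_k,h\rangle^2\gtrsim|J|\omega_J^2\|h\|^2,\qquad\sum_J\langle b_k,h\rangle^2\gtrsim|J|\omega_J^4\|h\|^2,\qquad S_J\gtrsim\omega_J^3. \tag{17}$$

Also, $\sum_J\omega_J^p$ diverges exactly when $\sum_k\omega_k^{p+1}$ does, that is, when $\alpha\ge p/(p+1)$.

*Proof of* (a): Let $\alpha\ge3/4$. Start at a late block $J_i$, put $\omega:=\omega_{J_i}$, and take $N:=\lceil\omega^{-3}\rceil$ blocks. Since $N\lesssim i^{3(1-\alpha)/\alpha}\le i$, we have $\omega_k\asymp\omega$ on all of them. By (17), Lemma 3 applies with $B=\omega$, $L=1/\omega$, $A=\omega^2/\mu$, and $K$ independent of $i$. Thus infinitely many disjoint intervals contract the error by a fixed factor.

If $\alpha<3/4$, then $\sum\theta_k^2<\infty$. Lemma 1, with every $f_k$ equal to the third basis vector, shows that identification fails from late starting times.

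*Proof of* (b) *and* (c): We may take $A_J\lesssim\omega_J^2$ in Lemma 2(a), which gives the failure for $\alpha<4/5$. For the fixed step size, $\|P_Ma_k\|\to1$, so $\gamma_k\ge\lambda/2$ eventually. Since $\sum\omega_k^6<\infty$ for $\alpha<5/6$, Lemma 2(b) gives the failure in that range.

For the converses, let $\nu_k\in[\nu/2,\nu]$ on a late block $J$, with $0<\nu\le1$. Let the error $e$ at the start of $J$ have norm 1, and put $\rho_k:=\langle b_k,e_k\rangle$. Then $|\langle b_k,e\rangle|\le|\rho_k|+\nu\sum_J|\rho_j|$, so (17) gives

$$|J|\omega_J^4\lesssim(1+\nu^2|J|^2)\sum_J\rho_k^2.$$

The squared norm therefore decreases on $J$ by at least

$$\frac\nu2\sum_J\rho_k^2\gtrsim\omega_J^4\,\frac{\nu|J|}{1+\nu^2|J|^2}.$$

This has order $\omega_J^4$ for $\nu=1/|J|$, and order $\omega_J^5$ for $\nu=\lambda$. The sums over $J$ diverge for $\alpha\ge4/5$ and $\alpha\ge5/6$, respectively. □

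### 4.2 The Square Law for a Delay Line

The exponent 2 remains sharp under the shift structure, provided that the dynamic range of the signal is unrestricted.

**Proposition 1** *For every large even $L$ there is an $L$-periodic signal for which three-tap NLMS has halving time $O(L)$, whereas (2)–(4) with step size $\lambda$ and the middle tap prescribed have halving time $\gtrsim L^2$.*

*Proof:* Put $\sigma_k:=\exp(\sin(2\pi k/L))$, $y_0:=1$, $y_{k+1}:=\sigma_ky_k$, $\delta:=L^{-1/2}$ and $x_k:=y_k(1+(-1)^k\delta)$. This signal is $L$-periodic, and $\mathbf x_k$ is proportional to

$$z_k:=(\sigma_k,\ \kappa_k,\ 1/\sigma_{k-1}),\qquad\kappa_k:=\frac{1+(-1)^k\delta}{1-(-1)^k\delta}.$$

After the middle coordinate is deleted, the direction turns by $O(1/L)$ per step, and $\|P_Ma_k\|\gtrsim1$. Lemma 2(b) gives the lower bound.

Now run NLMS over $[0,L)$ from a unit error. Write $e_k=(p_k,q_k,w_k)$, $e_{k+1}-e_k=c_kz_k$, $\rho_k:=\langle z_k,e_k\rangle$ and $\ell:=1-\|e_L\|^2$. Then $\sum(c_k^2+\rho_k^2)\lesssim\ell$. Put $\eta:=\sqrt{\ell+1/L}$. We have

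$$\rho_{k+1}-\rho_k=(\kappa_{k+1}-\kappa_k)q_k+O(|c_k|+1/L),\qquad|\kappa_{k+1}-\kappa_k|\ge\delta.$$

Hence the root mean square of $q_k$ over the period is $O(\eta)$.

The quantities $\tilde p_k:=p_k-\sigma_kq_k$ and $\tilde w_k:=w_k-q_k/\sigma_{k-1}$ have increments $O(\delta|c_k|+|q_{k+1}|/L)$, so their total variation is $O(\eta)$. Therefore

$$\sigma_k\tilde p_0+\tilde w_0/\sigma_{k-1}=\rho_k+O(|q_k|+\eta)$$

has root mean square $O(\eta)$. The functions $\exp(\pm\sin t)$ are linearly independent, so $|\tilde p_0|+|\tilde w_0|\lesssim\eta$. At a time where $|q_k|\lesssim\eta$, we get $\sqrt{1-\ell}\le\|e_k\|\lesssim\eta$. Thus $\ell\gtrsim1$ for large $L$, and every period contracts the error by a fixed factor. □

### 4.3 Higher Projection Orders

The APA of order $r$ takes $Q_k$ to be the projector onto the span of the last $r$ input vectors. The exponents $2$ and $3/2$ are sharp for (2)–(4) at every fixed order.

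To see this, work in $\mathbb R^3\oplus\mathbb R^{r-1}$ and insert the $r-1$ new basis vectors after each vector of (14). On $\mathbb R^3$, each update is then repeated $r$ times. For (1), this amounts to one update with step size $1-(1-\mu)^r$, and we design (14) for that step size. The new coordinates of the error decay geometrically. Constrained trajectories that start in $\mathbb R^3$ stay there, and repeating each $b_k$ leaves the sums in Lemma 2(a) and (b) of the same order.

Reusing data can also be as costly as imposing a constraint. The APA of order $r$ satisfies (5) relative to the projectors of any lower order. By the proof of Theorem 1(a), raising the order at most squares the halving time, up to a constant factor. This bound is attained.

**Proposition 2** *For every large integer $L$ there is a periodic input in $\mathbb R^3$ for which NLMS has halving time $O(L^2)$, whereas the unconstrained APA of order 2 with step size $\lambda$ has halving time $\gtrsim L^4$.*

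*Proof:* In (8), take $\varphi_k=2\pi k/L$ and $\theta_k=A:=1/(\mu L)$. Lemma 3 applies with $B=1$ and $S_J=2\pi A$, which gives the first claim. For order 2, the kernel of $Q_k$ is spanned by

$$\big(-t\cos(\varphi_k-\pi/L),\ -t\sin(\varphi_k-\pi/L),\ 1\big),\qquad t:=\frac{\tan A}{\cos(\pi/L)}.$$

Hence $\|Q_{k+1}-Q_k\|\lesssim L^{-2}$. Start from a unit vector in $\ker Q_0$. The proof of Lemma 2(b) applies with $\|Q_ke_k\|$ in place of $|\rho_k|$ and $\|Q_{k+1}-Q_k\|$ in place of $|\beta_{k+1}-\beta_k|$. This gives the second claim. □

## 5. CONCLUSION

We have determined the worst-case cost of enforcing a correct linear constraint in affine projection algorithms with noise-free data. A halving time $\tau$ can become of order $\tau^2$ at a fixed step size, and of order $\tau^{3/2}$ at the best step sizes bounded away from 2. Both exponents are sharp. Convergence can be lost altogether, even for a three-tap linear-phase filter.

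The loss comes from feeding the constraint back into the recursion, since running the unconstrained filter and only reporting $P_V(u_k)$ never increases the error. Our lower bounds do not cover variable metrics or step sizes tending to 2. The effect of noise, and the sharp exponent for tuned step sizes on delay-line inputs, remain to be determined.
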